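# Exact limits of tail inference for Poisson mixture distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** The tail of a Poisson mixture is governed by the tail of its mixing distribution. We study the inverse problem: how far into the mixing tail can one see from $n$ counts? Let $L$ be the limiting ratio of successive survival probabilities of the counts. For the standard classes of mixing distributions, the counts determine the mixing tail down to probability $n^{-\kappa(L)+o(1)}$, where
$$\kappa(L)=\frac{\sqrt{1-L}}{\operatorname{artanh}\sqrt{1-L}}.$$
Beyond that level, they cannot even reveal that the tail exists. One distribution-free confidence set attains this depth in every class. When $L=0$, we find the exact depth on a finer scale for Weibull tails and for Beta-type endpoints. For exponential tails, $\kappa(L)$ is also the minimax threshold for estimating tail probabilities with vanishing relative error.

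## 1 Introduction

Overdispersed counts are commonly modelled as Poisson variables with a random intensity $\lambda$. The intensity is often the quantity of interest: it is the risk of a policyholder, or the abundance of a species. Its distribution $F$ is identifiable but is never sampled directly, so any statement about its tail must be inferred from the counts.

The passage from $F$ to the counts is well studied. Anderson (1970) separated discrete distributions according to the limit $L$ of the ratio of successive survival probabilities. A domain of attraction requires $L=1$, the maxima are nearly Gumbel when $0<L<1$, and they concentrate on two integers when $L=0$. Following Willmot (1990) and Perline (1998), Valiquette et al. (2023) computed $L$ for five classes of mixing distributions. Their aim was to choose the mixing tail from the data. They explored this by simulation, and proposed testing for a finite mixing tail as a further problem.

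This article determines what any such procedure can achieve. Define
$$\kappa(L)=\frac{\sqrt{1-L}}{\operatorname{artanh}\sqrt{1-L}}\quad(0<L<1),\qquad \kappa(1)=1,\qquad\kappa(0)=0, \tag{1}$$
and consider a level $b$ with $P(\lambda>b)=n^{-\kappa'}$. For the five classes, and also for Weibull tails, we prove the following dichotomy.

- If $\kappa'<\kappa(L)$, every mixing distribution that fits the $n$ counts gives $(b,\infty)$ probability $n^{-\kappa'+o(1)}$.
- If $\kappa'>\kappa(L)$, some mixing distribution supported on $[0,b]$ cannot be distinguished from $F$ by any test.

Direct observation of the intensities would give the exponent $1$. Anderson's ratio therefore measures exactly how much of the tail is lost by observing counts.

Earlier work on the inverse problem mostly concerns absolute errors (Hengartner 1997; Roueff & Rydén 2005; Miao et al. 2021; see Fathallah 2026 for growing exposures). With fixed exposure the rates are logarithmic, and give no information on probabilities of order $n^{-\kappa'}$. Goldenshluger and Tsybakov (2004) estimate an endpoint under additive noise. Closest in purpose are Brennan et al. (2020), who give conservative estimates of the mixing mass above a threshold, and Ignatiadis and Wager (2022). Like them, we use the neighbourhood method of Donoho (1988). To our knowledge, the depth (1) has not been obtained before.

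Several of our tools are borrowed. Gauss quadrature is classical for mixtures (Lindsay 1989; Wu & Yang 2020). Polyanskiy and Wu (2019) obtain minimax bounds from analytic properties of generating functions. The constants $\sigma$ and $e^{-2\theta}$ below already occur in the Laguerre expansion that Polyanskiy and Wu (2021) use for empirical Bayes regret under a Gamma prior. Lemmas 4 and 5 adapt the Mhaskar–Rakhmanov–Saff theory of weighted polynomials (Saff & Totik 1997).

Section 2 establishes the dichotomy and its refinements for $L=0$. Section 3 applies it to tests for a finite tail and to the estimation of small probabilities.

## 2 The mixing tail seen through the counts

We first fix the classes of distributions and the meaning of fitting the data. We then show that the counts determine a certain number of moments of an exponentially tilted version of $F$. The largest node of the corresponding quadrature rule is the farthest visible point of the tail.

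### 2.1 Theoretical foundations

The true mixing distribution $F$ has a density $f$ on $(0,\infty)$ and right endpoint $x_0\le\infty$. We write $Q=-\log\overline F$, and $h=f/\overline F$ for the hazard rate. A competing mixing distribution $G$ is any probability measure on $[0,\infty)$. With $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$, the count $X$ has pmf $p_G(k)=\int\pi_k\,dG$ and survival function $\overline G_M(x)=P(X>x)$. For integers $k\ge 0$,
$$\overline G_M(k)=\int_0^\infty\pi_k(\lambda)\overline G(\lambda)\,d\lambda. \tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line. Standard facts on regular variation, including Potter's bounds, are in Bingham et al. (1987).

Valiquette et al. (2023) consider three classes with $x_0=\infty$:

- the Fréchet domain $\mathcal D_+$;
- Perline's subclass $\mathcal D_0^{\mathcal H}$ of the Gumbel domain, in which $\sqrt x\,h(x)\to0$;
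- the exponential tails $\mathcal D_0^{\mathcal E}$, for which $\overline F(x+y)\sim e^{-\beta y}\overline F(x)$ for some $\beta>0$ and all $y$.

Their other two classes, $\mathcal D_-$ and $\mathcal D_0^{\mathcal F}$, have $x_0<\infty$. We add the Weibull tails.

**Definition 1.** For $\tau>0$, we write $F\in\mathcal W_\tau$ if $-\log f$ is regularly varying at infinity with index $\tau$ and $Q(x)/x$ has a limit in $[0,\infty]$. We set
$$\mathcal U=\mathcal D_+\cup\mathcal D_0^{\mathcal H}\cup\mathcal D_0^{\mathcal E}\cup\bigcup_{\tau>0}\mathcal W_\tau .$$

In $\mathcal W_\tau$ one has $Q\sim-\log f$, so the limit exists automatically when $\tau\ne1$. For $F\in\mathcal U$ put
$$\beta=\lim_{x\to\infty}Q(x)/x,\qquad L=1/(1+\beta),$$
and put $\beta=\infty$, $L=0$ when $x_0<\infty$. On the five classes, $L=\lim_k\overline F_M(k+1)/\overline F_M(k)$ by Theorem 1 of Valiquette et al. (2023). Our proofs use only $\beta$.

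We compare mixing distributions through their counts, using
$$H^2(F,G)=\sum_k\Big(\sqrt{p_F(k)}-\sqrt{p_G(k)}\Big)^2,\qquad \Delta(F,G)=\sup_k\Big|\sqrt{\overline F_M(k)}-\sqrt{\overline G_M(k)}\Big|.$$
The triangle inequality in $\ell^2$ gives $\Delta\le H$. Moreover,
$$|\overline F_M(k)-\overline G_M(k)|\le2\Delta\sqrt{\overline F_M(k)}+\Delta^2. \tag{3}$$

**Definition 2.** A sequence $(G_n)$ is **compatible** with $F$ if $\Delta(F,G_n)\le n^{-1/2+o(1)}$. It is **indistinguishable** from $F$ if $nH^2(F,G_n)\to0$.

In the second case, the total variation distance between the laws of $n$ independent counts, which is at most $\sqrt n\,H$, tends to zero. The first notion is justified by the next proposition. Let $\mathbb S_n$ be the empirical survival function of the counts, let $r_n=(1+\sqrt{2\log n})/\sqrt n$, and let
$$\mathcal C_n=\Big\{G:\ \sup_k\big|\sqrt{\overline G_M(k)}-\sqrt{\mathbb S_n(k)}\big|\le r_n\Big\}.$$
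Let $\widehat F_n$ be the nonparametric maximum likelihood estimator (NPMLE) of the mixing distribution.

**Proposition 1.** *For every mixing distribution $G$, $P_G(G\in\mathcal C_n)\ge1-2/n$. If all moments of $F$ are finite, then $\mathbb E H^2(F,\widehat F_n)\le n^{-1+o(1)}$, uniformly over any family on which each moment is bounded.*

*Proof.* Write $\mathbb S_n(k)=\mathbb U_n(\overline G_M(k))$, where $\mathbb U_n$ is a uniform empirical distribution function. The Kullback–Leibler divergence $\mathrm{KL}$ dominates the squared Hellinger distance, so Chernoff's bound gives $P(|\sqrt{\mathbb U_n(t)}-\sqrt t|>u)\le2e^{-nu^2}$. Take $u^2=2\log n/n$ and a union bound over $t=i/n$. Between consecutive grid points, $\sqrt t$ changes by at most $n^{-1/2}$. This proves the first claim.

Let $\hat p$ be the empirical pmf. Since $\mathrm{KL}(\hat p\|p_{\widehat F_n})\le\mathrm{KL}(\hat p\|p_F)$, we have $H^2(F,\widehat F_n)\le4\,\mathrm{KL}(\hat p\|p_F)$. Jensen's inequality gives
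$$\mathbb E\,\mathrm{KL}(\hat p\|p_F)\le\sum_kp_F(k)\log\Big(1+\frac1{np_F(k)}\Big)\le\sum_k\min\Big\{\frac1n,\sqrt{\frac{p_F(k)}n}\Big\}.$$
This is at most $n^{-1+o(1)}$, because $p_F(k)$ decreases faster than any power of $k$. ∎

Sharper Hellinger bounds for the NPMLE are given by Jana et al. (2022). By Proposition 1, a statement about all compatible sequences holds in probability, uniformly over $\mathcal C_n$. It also holds for the NPMLE in all our classes other than $\mathcal D_+$.

### 2.2 Tilted moments and quadrature

In this subsection, either $F\in\mathcal U$ with $\beta>0$, or $x_0<\infty$. If $\beta=\infty$, put $s=1$. If $\beta<\infty$, put
$$\theta=\operatorname{arsinh}\sqrt\beta,\qquad\sigma=\sqrt{\beta(1+\beta)},\qquad s=\sigma-\beta,\qquad z_\pm=1+\beta\pm\sigma .$$
Then $\kappa(L)=\beta/(\sigma\theta)$, $z_-=1-s$, and $z_\pm=\sqrt{1+\beta}\,e^{\pm\theta}=(1+e^{\pm2\theta})/2$.

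This choice of $s$ makes $z_-$ and $z_+$ symmetric with respect to both the line $\Re z=1+\beta$ and the circle $|z|=\sqrt{1+\beta}$. We have
$$\Big|\frac{z-z_+}{z-z_-}\Big|=e^{\theta}\ \text{ on }|z|=\sqrt{1+\beta},\qquad\Big|\frac{z-z_+}{z-z_-}\Big|\le e^{2\theta}\ \text{ on }|z|=1. \tag{4}$$
For the second relation, the ratio is monotone in $\Re z$ on the unit circle. It equals $e^{2\theta}$ at $z=1$ and is less than $z_+/z_-=e^{2\theta}$ at $z=-1$.

Let $\nu(d\lambda)=e^{-s\lambda}F(d\lambda)$. Its Gauss quadrature $\nu_m$ is the positive measure on $m$ points of $(0,x_0)$ with the same moments of order $0,\dots,2m-1$. Its largest node is (Szegő 1975)
$$\xi_m=\max_{\deg R<m}\frac{\int\lambda R^2\,d\nu}{\int R^2\,d\nu}. \tag{5}$$
A real exponential function has a nonnegative derivative of order $2m$, so it lies above its Hermite interpolant at the nodes. Hence
$$\int e^{t\lambda}\,d\nu_m\le\int e^{t\lambda}\,d\nu\qquad(t\in\mathbb R). \tag{6}$$
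In particular, $e^{s\lambda}\nu_m(d\lambda)$ has mass at most one. Placing the missing mass at $0$ gives a probability measure $F^{[m]}$ on $[0,\xi_m]$. The first two lemmas show that its counts are very close to those of $F$.

**Lemma 1.** *Let $\beta<\infty$ and $\eta>0$. There are $\delta\in(0,\beta)$ and $C$ with the following property. If $D(z)=\sum D_kz^k$ is analytic with $|D|\le1$ on $\Re z<1+\beta-\delta$, and vanishes to order at least $K$ at $z_-$, then*
$$\sum_k|D_k|^2/p_F(k)\le Ce^{-2K(\theta-\eta)}.$$

*Proof.* The Schwarz lemma for the half-plane gives $|D(z)|\le|(z-z_-)/(z-z_++2\delta)|^K$. By (4), we can choose $\delta$ small and $r$ slightly larger than $\sqrt{1+\beta}$ so that this is at most $e^{-K(\theta-\eta)}$ on $|z|=r$. Thus $|D_k|\le e^{-K(\theta-\eta)}r^{-k}$.

Next, $F([x,x+1])=e^{-\beta x+o(x)}$. Taking $x=k/(1+\beta)$ and using Stirling's formula gives $p_F(k)\ge(1+\beta)^{-k}e^{-o(k)}$. Hence $\sum r^{-2k}/p_F(k)<\infty$. ∎

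**Lemma 2.** *If $\beta<\infty$, then $H^2(F,F^{[m]})\le C_\eta e^{-4m(\theta-\eta)}$ for every $\eta>0$. If $\beta=\infty$, then $H^2(F,F^{[m]})\le2\,\mathbb E_F\lambda^{2m}/(2m)!$.*

*Proof.* Let $\beta<\infty$ and $D(z)=\int e^{(z-z_-)\lambda}\,d(\nu-\nu_m)$. This function vanishes to order at least $2m$ at $z_-$. By (6), it is bounded by $2\mathbb E_Fe^{(\beta-\delta)\lambda}$ on $\Re z<1+\beta-\delta$. Its coefficients satisfy
$$p_F(k)-p_{F^{[m]}}(k)=D_k-D(1)\mathbf 1_{\{k=0\}},$$
and $D(1)^2\le\sum D_k^2/p_F(k)$ by Cauchy–Schwarz. Since $H^2(F,G)\le\sum(p_F-p_G)^2/p_F$, Lemma 1 gives the claim.

If $\beta=\infty$, then $s=1$, and moment matching gives $p_{F^{[m]}}(k)\ge p_F(k)$ for $k<2m$. Therefore $H^2\le\sum|p_F-p_{F^{[m]}}|\le2P_F(X\ge2m)$. Finally, $P_F(X\ge k)\le\mathbb E\binom Xk=\mathbb E_F\lambda^k/k!$. ∎

Conversely, the counts determine the tilted moments at the same exponential cost. For a polynomial $R$, write
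$$\langle R,G\rangle_\omega=\int_0^\infty R(\lambda)e^{(-s+i\omega)\lambda}\,\overline G(\lambda)\,d\lambda,\qquad\langle R,G\rangle=\langle R,G\rangle_0 .$$

**Lemma 3.** *Let $G$ be any mixing distribution, let $\Delta=\Delta(F,G)$, and let $\deg R\le K$.*

*(A) Let $\beta<\infty$ and $\eta>0$. There are $\omega_0>0$ and $t\in(0,\beta)$, depending only on $\beta$ and $\eta$, such that if $|R(\lambda)|\le(1+\lambda)^2e^{\sigma\lambda}$ on $[0,\infty)$ and $|\omega|\le\omega_0$, then*
$$|\langle R,F\rangle_\omega-\langle R,G\rangle_\omega|\le C(v+v^2),\qquad v=\Delta e^{K(\theta+\eta)}.$$
*Here $C$ depends only on $\beta$, $\eta$ and an upper bound for $\mathbb E_Fe^{t\lambda}$.*

*(B) Let $\beta=\infty$, $1\le x\le K$ and $C_1\ge1$. Suppose that $\mathbb E_F\lambda^K\le(C_1x)^K$ and $R(\lambda)=\sum a_k(\lambda/x)^k$ with $\sum|a_k|\le C_1^K$. Then*
$$|\langle R,F\rangle-\langle R,G\rangle|\le2C_1^{2K}(v+v^2),\qquad v=\Delta\,(K/x)^{K/2}.$$

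*Proof.* (A) Put $\zeta=z_-+i\omega$ and expand $R(\lambda)e^{\zeta\lambda}=\sum T_k\lambda^k/k!$. Then $R(\lambda)e^{(-s+i\omega)\lambda}=\sum T_k\pi_k(\lambda)$. The Laplace transform
$$\Psi(z)=\int_0^\infty R(\lambda)e^{(\zeta-z)\lambda}\,d\lambda$$
extends to a polynomial of degree at most $K+1$ in $1/(z-\zeta)$. Its expansion for $|z|>|\zeta|$ is $\sum T_kz^{-k-1}$.

For $\delta>0$, the hypothesis on $R$ gives $|\Psi|\le C_\delta$ on the line $\Re z=1+\beta+\delta$. The mirror image of $\zeta$ in this line is $\zeta^*=z_++2\delta+i\omega$. By the maximum principle, to the left of the line,
$$|\Psi(z)|\le C_\delta\Big|\frac{z-\zeta^*}{z-\zeta}\Big|^{K+1}.$$
Choose $\delta$ and $\omega_0$ small, $r_1>1$ slightly below $\sqrt{1+\beta}$, and $r_2$ slightly below $1$. Cauchy's estimate on the circles of radii $r_1$ and $r_2$, together with (4), gives
$$|T_k|\le Ce^{K(\theta+\eta)}r_1^k,\qquad|T_k|\le Ce^{2K(\theta+\eta)}r_2^k .$$
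The second bound permits termwise integration. By (2) and (3), the difference to be estimated is at most
$$2\Delta\sum_k|T_k|\sqrt{\overline F_M(k)}+\Delta^2\sum_k|T_k|.$$
Choose $t$ with $r_1^2<1+t<1+\beta$. Since $\overline F_M(k)\le(1+t)^{-k}\mathbb E_Fe^{t\lambda}$, the first term is at most $Cv$. The second is at most $Cv^2$.

(B) By (2), $\langle R,G\rangle=\sum a_kx^{-k}k!\,\overline G_M(k)$. For $k\le K$, Lyapunov's inequality gives $\overline F_M(k)\le(C_1x)^k/k!$, and also $k!/x^k\le(K/x)^K$. Now apply (3). ∎

We next locate $\xi_m$. For the rest of this subsection, $F\in\mathcal U$ and $\beta>0$. Both $Q$ and $q(x)=Q(x)+sx$ are then regularly varying with an index $\tau\ge1$. If $\beta<\infty$, then $\tau=1$ and $q(x)\sim\sigma x$. If $\beta=\infty$, then $q\sim Q$. The definitions of $\mathcal D_0^{\mathcal E}$ and $\mathcal W_\tau$ imply
$$-\log F\big([x,\,x+\eta x/Q(x)]\big)\sim Q(x)\qquad\text{for every }\eta>0. \tag{7}$$
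Potter's bound $Q(xy)\ge\frac12\sqrt y\,Q(x)$, valid for $y\ge1$ and large $x$, gives on summing over dyadic intervals
$$\mathbb E_F\lambda^K\le(Cx)^K\qquad\text{when }K\asymp Q(x). \tag{8}$$

We also use Laplace's upper bound. Let $\varphi:[0,\infty)\to[-\infty,\infty)$ be continuous with $\varphi(y)\le C\log(2+y)$. Let $Y\subset[0,\infty)$ be closed, and let $k(a)\sim q(a)$. Then
$$\limsup_{a\to\infty}\frac1{q(a)}\log\int_{aY}(1+\lambda)^2e^{k(a)\varphi(\lambda/a)}\,\nu(d\lambda)\le\sup_{y\in Y}\{\varphi(y)-y^\tau\}, \tag{9}$$
and the same holds with $e^{-q(\lambda)}d\lambda$ in place of $\nu$. Indeed, both measures give mass $O(e^{-q(x)})$ to $[x,\infty)$. Cover a bounded part of $Y$ by short intervals and use $q(ay)/q(a)\to y^\tau$. Cover the rest by unit intervals and use Potter's bound for $q$.

Finally, we use the Remez inequality (Borwein & Erdélyi 1995, Section 5.1) in the following form. If $R$ is a real polynomial of degree at most $m$, $J$ is a compact interval and $0<t<1$, then
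$$\operatorname{Leb}\Big\{y\in J:\ |R(y)|\ge\Big(\frac{1-\sqrt t}{1+\sqrt t}\Big)^m\max_J|R|\Big\}\ge t\operatorname{Leb}(J). \tag{10}$$

Let $\mu$ be the mixture of the arcsine laws on $[0,t]$, where $t$ has density $\tau t^{\tau-1}$ on $(0,1)$. Put $V(z)=\int\log|z-u|\,\mu(du)+C_0$, with the real constant $C_0$ chosen so that $V(0)=0$. Then $V$ is the corresponding mixture of the Green functions of the intervals $[0,t]$. It is continuous on $\mathbb C$, and for $y\ge0$,
$$V(y)=\int_0^{\min(y,1)}2\operatorname{arcosh}\sqrt{y/t}\ \tau t^{\tau-1}\,dt .$$
Integration by parts shows that the same integral over $(0,y)$ equals $c_\tau y^\tau$, where $c_\tau=\mathrm B(\tau,1/2)$. In particular $c_1=2$. Consequently,
$$V(y)=c_\tau y^\tau\ \ (0\le y\le1),\qquad V(y)<c_\tau y^\tau\ \ (y>1), \tag{11}$$
and the difference is $O((y-1)^{3/2})$ as $y\downarrow1$.

**Lemma 4.** *Let $0<\varepsilon<1$ and $m=\lfloor(1-\varepsilon)q(b)/(2c_\tau)\rfloor$. Then $\xi_m<b$ for all large $b$.*

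*Proof.* Put $a=(1-\varepsilon)^{1/\tau}b$, so that $q(a)\sim2mc_\tau$. Let $R\ne0$ be real with $\deg R<m$. Normalize it so that $\max_{[0,1]}|R(ay)|e^{-mV(y)}=1$, and let the maximum be attained at $y_*$.

The function $\log|R(az)|-mV(z)$ is subharmonic off $[0,1]$ and bounded above. It is therefore nonpositive everywhere. By (9) and (11), there is $c>0$, independent of $R$, such that for large $b$
$$\int_b^\infty\lambda R^2\,d\nu\le e^{-cm}.$$

Fix a small $t>0$ and an interval $J\subset[0,1]$ of length $t$ containing $y_*$. For the polynomial $R(a\,\cdot)$, the set in (10) has measure at least $t^2$ and at most $m+1$ components. It therefore contains an interval $[y,\,y+t^2/(2m+2)]$ with $y\ge t^2/2$.

We have $a/m\asymp ay/Q(ay)$ uniformly for $t^2/2\le y\le1$. By (7), the dilate of this interval by $a$ has $\nu$-mass at least $e^{-2m(V(y)+o(1))}$, uniformly in $y$. Hence
$$\int_0^aR^2\,d\nu\ge\Big(\frac{1-\sqrt t}{1+\sqrt t}\Big)^{2m}e^{2m(V(y_*)-V(y)-o(1))}\ge e^{-cm/2}$$
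if $t$ is small enough and $b$ is large. Thus $\int(b-\lambda)R^2\,d\nu\ge(b-a)e^{-cm/2}-e^{-cm}>0$, and (5) gives the result. ∎

The last lemma shows that a slightly larger degree suffices to isolate a given level.

**Lemma 5.** *For every $\varepsilon>0$ there are a polynomial $P\ge0$ and a number $A\ge c_\tau\deg P/(1+\varepsilon)$ such that $P(1)=1$, $P\ge1$ on $[1,\infty)$, and*
$$P(y)<e^{A(y^\tau-1)}\qquad(y\ge0,\ y\ne1).$$

*Proof.* Let $g(y)=V(y)+\varepsilon\log y-c_\tau y^\tau$. By (11) and the estimate following it, $g\le0$ on $[0,1]$ and $g(y_1)>0$ for some $y_1>1$.

Choose monic polynomials $P_N$ of even degree $N$, with zeros of even multiplicity in $[0,1]$, whose normalized zero counting measures converge weakly to $(\mu+\varepsilon\delta_0)/(1+\varepsilon)$. Put
$$g_N(y)=\frac{1+\varepsilon}N\log P_N(y)+C_0-c_\tau y^\tau.$$
Then $g_N(y_1)\to g(y_1)$. Upper semicontinuity of the logarithmic kernel gives $\limsup_N\max_{[0,1]}g_N\le0$. On $(1,\infty)$, the function $g_N$ is strictly concave and tends to $-\infty$.

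For a large fixed $N$, it follows that $g_N$ has a unique maximizer $y_2$ on $[0,\infty)$, and that $y_2>1$. Take $P(y)=P_N(y_2y)/P_N(y_2)$ and $A=Nc_\tau y_2^\tau/(1+\varepsilon)$. ∎

With $P$ and $A$ from Lemma 5, define
$$S_x(\lambda)=P(\lambda/x)^l,\qquad l=\begin{cases}\lfloor\sigma x/A\rfloor,&\beta<\infty,\\ \lfloor q(x)/A\rfloor,&\beta=\infty.\end{cases}$$
Its degree is at most $(1+\varepsilon+o(1))q(x)/c_\tau$. When $\beta<\infty$, Lemma 5 gives $P'(1)=A$ and
$$0\le S_x(\lambda)\le e^Ae^{\sigma(\lambda-x)}\qquad(\lambda\ge0). \tag{12}$$

### 2.3 The visible depth for unbounded mixing distributions

For $F\in\mathcal U$, define
$$E(b)=\begin{cases}Q(b)/\kappa(L),&L>0,\\[4pt] \dfrac{Q(b)}{\mathrm B(\tau,1/2)}\log\dfrac{Q(b)}b,&L=0,\ F\in\mathcal W_\tau.\end{cases}$$
Our main theorem says that $E(b)$ is asymptotically the logarithm of the number of counts needed to see the level $b$.

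**Theorem 1.** *Let $F\in\mathcal U$ and $b_n\to\infty$.*

*(i) If $\liminf E(b_n)/\log n>1$, there is a sequence $(G_n)$ indistinguishable from $F$ with $\overline G_n(b_n)=0$.*

*(ii) If $\limsup E(b_n)/\log n<1$, every sequence $(G_n)$ compatible with $F$ satisfies*
$$\log\overline G_n(b_n)\sim\log\overline F(b_n).$$

*Proof.* Write $b=b_n$ and $G=G_n$. For (i), it suffices to find, for each $\varepsilon>0$ and all large $b$, a distribution on $[0,b]$ with $H^2\le e^{-(1-\varepsilon)E(b)}$. Under the hypothesis of (ii), there is $c_0>0$ such that eventually
$$\Delta(F,G)^2\le e^{-(1+c_0)E(b)}. \tag{13}$$

(A) *Both parts when $\beta=0$.* Here $E=Q$. The law of $\min(\lambda,b)$ has $H^2\le2\overline F(b)$, which proves (i).

For (ii), put $b(t)=(\sqrt b+t\sqrt{Q(b)})^2$. For fixed $t\in\mathbb R$ we have $b(t)\sim b$, and we claim that $Q(b(t))\sim Q(b)$. In $\mathcal D_+$ and $\mathcal W_\tau$, this holds because $Q$ is regularly varying. In $\mathcal D_0^{\mathcal H}$, integrating $h(x)=o(x^{-1/2})$ gives $Q(b(t))-Q(b)=o(\sqrt{Q(b)})$.

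Given $\lambda$, Chernoff's bound shows that each of the events $\pm(\sqrt X-\sqrt\lambda)\ge u$ has probability at most $e^{-u^2}$. Taking $u=2\sqrt{Q(b)}$ yields
$$\overline F(b(t+2))-e^{-4Q(b)}\le\overline F_M(b(t))\le\overline F(b(t-2))+e^{-4Q(b)},$$
$$\overline G_M(b(2))-e^{-4Q(b)}\le\overline G(b)\le\overline G_M(b(-2))+e^{-4Q(b)}.$$
The first line gives $\overline F_M(b(\pm2))=e^{-(1+o(1))Q(b)}$. By (13), the same holds for $\overline G_M(b(\pm2))$. The second line then gives (ii).

(B) *Part (i) when $\beta>0$.* Take $m$ as in Lemma 4, so that $F^{[m]}$ is supported on $[0,b]$. If $\beta<\infty$, then $4m\theta\sim(1-\varepsilon)\sigma\theta b\sim(1-\varepsilon)E(b)$. If $\beta=\infty$, then (8) gives
$$\mathbb E_F\lambda^{2m}/(2m)!\le(Cb/m)^{2m}=e^{-(1-\varepsilon+o(1))E(b)}.$$
Since $\varepsilon$ and $\eta$ are arbitrary, Lemma 2 gives the required bound in both cases.

(C) *Part (ii) when $\beta>0$.* Fix a small $\varepsilon>0$. Put $x_1=(1+\varepsilon)b$, $x_2=b-1$, and
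$$R_1(\lambda)=\Big(1-\frac{(\lambda-x_1)^2}{(\varepsilon b)^2}\Big)S_{x_1}(\lambda),\qquad R_2=S_{x_2}.$$
By Lemma 5, the function $A^{-1}\log P(y)-y^\tau$ has its unique maximum, equal to $-1$, at $y=1$. Using (9) for the upper bound and the interval $[x,x+1]$ for the lower bound, we obtain
$$\langle S_x,F\rangle=e^{-(1+o(1))q(x)}.$$
The polynomial $R_1$ is nonpositive outside $(b,(1+2\varepsilon)b)$. By (9), its negative part contributes at most $e^{-(1+c)q(x_1)}$ to $\langle R_1,F\rangle$. Therefore
$$\langle R_i,F\rangle=e^{-(1+o(1))q(x_i)}\qquad(i=1,2). \tag{14}$$

We next show that $\langle R_i,G\rangle\sim\langle R_i,F\rangle$ if $\varepsilon$ is small in terms of $c_0$ and $F$. Both degrees are eventually at most $K=\lceil(1+\varepsilon)^{\tau+2}q(b)/c_\tau\rceil$.

If $\beta<\infty$, then (12) and Lemma 3(A) with $\eta=\varepsilon$ bound the difference by $Ce^{-\sigma x_i}(v+v^2)$. Since $2K\theta\sim(1+\varepsilon)^3E(b)$, inequality (13) gives $v\le e^{-cb}$.

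If $\beta=\infty$, the coefficients of $R_i$ in the variable $\lambda/x_i$ have absolute sum at most $C^K$. By (8) and Lemma 3(B), the difference is at most $e^{CQ(b)}(v+v^2)$. Since $K\log(K/x_i)\sim(1+\varepsilon)^{\tau+2}E(b)$, we have $v\le e^{-cE(b)}$, and here $E(b)/Q(b)\to\infty$.

In both cases the difference is negligible compared with (14).

Now $R_2\ge0$ everywhere and $R_2\ge1$ on $[b-1,b]$. Hence $e^{-sb}\overline G(b)\le\langle R_2,G\rangle$. Since $q\asymp Q$, this gives $\overline G(b)\le e^{-(1+o(1))Q(b)}$. In the other direction,
$$\langle R_1,G\rangle\le\overline G(b)\int_b^{(1+2\varepsilon)b}S_{x_1}(\lambda)e^{-s\lambda}\,d\lambda\le\frac{\overline G(b)}{\overline F((1+2\varepsilon)b)}\langle S_{x_1},F\rangle .$$
Thus $\overline G(b)\ge\exp\{-((1+2\varepsilon)^\tau+o(1))Q(b)\}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

Part (ii) assumes nothing about the shape of $G_n$. For $L>0$, the boundary lies at $\overline F(b_n)=n^{-\kappa(L)+o(1)}$. Fréchet and lognormal tails are therefore visible to depth $n^{-1+o(1)}$, as are Weibull tails of any shape $\tau<1$.

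Exponential tails lose a power of $n$. Table 1 gives the exponent over the range of Gamma rates simulated by Valiquette et al. (2023).

| $\beta$ | 0.1 | 0.5 | 1 | 2 | 8 |
|---|---|---|---|---|---|
| $L$ | 0.909 | 0.667 | 0.500 | 0.333 | 0.111 |
| $\kappa(L)$ | 0.969 | 0.877 | 0.802 | 0.712 | 0.535 |

*Table 1. Depth exponent for an exponential mixing tail with rate $\beta$.*

For Weibull tails with $\tau>1$, no polynomial depth is visible. The boundary lies at
$$-\log\overline F(b_n)\sim\frac\tau{\tau-1}\,\mathrm B(\tau,1/2)\,\frac{\log n}{\log\log n}.$$

### 2.4 The visible depth for a finite endpoint

Put $I_n=\log n/\log\log n$, which is the asymptotic size of the largest count when $x_0<\infty$. Let $j_a$ be the first positive zero of the Bessel function $J_a$.

We use the following result of Levin and Lubinsky (2008). Suppose that an integrable weight on $(-1,1)$ is positive almost everywhere and is asymptotic to $c(1-x)^a$ as $x\uparrow1$, with $a>-1$. Then the largest zero of its orthogonal polynomial of degree $m$ is $1-(1+o(1))j_a^2/(2m^2)$.

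**Theorem 2.** *Let $F$ have a density and a finite endpoint $x_0$.*

*(i) There is $C$ such that, whenever $b_n<x_0$ and $\overline F(b_n)\le e^{-CI_n}$, some sequence $(G_n)$ with $\overline G_n(b_n)=0$ is indistinguishable from $F$.*

*(ii) Suppose also that $f>0$ almost everywhere on $(0,x_0)$ and $f(x)\sim c(x_0-x)^{\alpha-1}$ as $x\uparrow x_0$, with $\alpha>0$. For $t>0$, put*
$$b_n=x_0\big(1-t^2/I_n^2\big).$$
*If $t<j_{\alpha-1}$, some sequence $(G_n)$ with $\overline G_n(b_n)=0$ is indistinguishable from $F$. If $t>j_{\alpha-1}$, every sequence compatible with $F$ has $\overline G_n(b_n)>0$ for large $n$.*

*Proof.* If $2m\sim(1+\varepsilon)I_n$ with $\varepsilon>0$, Lemma 2 gives
$$nH^2(F,F^{[m]})\le2nx_0^{2m}/(2m)!\to0. \tag{15}$$
Choose $b_0<x_0$ such that $f$ is bounded away from zero on a subset of $[0,b_0]$ of positive measure. Apply (10) on $[0,x_0]$ with its parameter close to $1$. For $\deg R<m$, this gives
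$$\int_0^{b_0}R^2\,d\nu\ge C^{-m}\max_{[0,x_0]}R^2 . \tag{16}$$

(i) For $b>b_0$, inequality (16) gives
$$\int(b-\lambda)R^2\,d\nu\ge\{(b-b_0)C^{-m}-x_0\overline F(b)\}\max_{[0,x_0]}R^2.$$
Take $m=\lceil I_n\rceil$. If the constant in (i) is large enough, then $\xi_m<b_n$ eventually by (5), and (15) applies.

(ii) The result of Levin and Lubinsky, applied to $\nu$, gives $x_0-\xi_m\sim x_0j_{\alpha-1}^2/(2m)^2$. If $t<j_{\alpha-1}$, take $2m\sim(1+\varepsilon)I_n$ with $\varepsilon$ small. Then $\xi_m<b_n$ eventually, and (15) applies.

If $t>j_{\alpha-1}$, take $2m\sim(1-\varepsilon)I_n$ with $\varepsilon$ small, so that $\xi_m-b_n\ge c/m^2$. Let $R_0$ attain the maximum in (5), with $\max_{[0,x_0]}|R_0|=1$, and put $R=(\lambda-b_n)R_0^2$. By (16),
$$\int Re^{-\lambda}\,dF=(\xi_m-b_n)\int R_0^2\,d\nu\ge C^{-m}=n^{-o(1)}.$$
Expanding $R_0$ in the Chebyshev polynomials of $[0,x_0]$ shows that the coefficients of $R'-R$ have absolute sum at most $C^m$. Integration by parts and Lemma 3(B), with $x=1$ and $K=2m$, give
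$$\Big|\int Re^{-\lambda}\,d(F-G_n)\Big|=|\langle R'-R,F\rangle-\langle R'-R,G_n\rangle|\le n^{-\varepsilon/2+o(1)}.$$
Hence $\int Re^{-\lambda}\,dG_n>0$ eventually. Since $R\le0$ on $[0,b_n]$, this forces $\overline G_n(b_n)>0$. ∎

Part (i) covers $\mathcal D_-$ and $\mathcal D_0^{\mathcal F}$, and completes the proof of the dichotomy stated in the introduction. Part (ii) covers all scaled Beta distributions. For the uniform distribution, the constant is $j_0\approx2.405$.

## 3 Statistical consequences

We now apply these results to two tasks: deciding whether the intensity is bounded by a given level, and estimating small tail probabilities.

### 3.1 Testing for a finite tail

Consider the null hypothesis that the mixing distribution is supported on $[0,b_n]$. Reject it when no member of $\mathcal C_n$ is supported on $[0,b_n]$.

**Corollary 1.** *This test has size at most $2/n$.*

*Its power at $F$ tends to one under the hypothesis of Theorem 1(ii), and under that of Theorem 2(ii) with $t>j_{\alpha-1}$.*

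*Under the hypotheses of Theorem 1(i), Theorem 2(i), or Theorem 2(ii) with $t<j_{\alpha-1}$, the power at $F$ of any test exceeds its size by at most $o(1)$.*

*Proof.* Proposition 1 gives the size. It also shows that, with probability at least $1-2/n$, every $G\in\mathcal C_n$ has $\Delta(F,G)\le2r_n$. In the first group of cases, all such $G$ have $\overline G(b_n)>0$ for large $n$. In the second group, the null hypothesis contains a sequence indistinguishable from $F$. ∎

One test, which uses no knowledge of the class of $F$, thus attains the detection boundary in Theorem 1 and Theorem 2(ii). For an exponential tail with rate $\beta$, the largest bound on the intensity that $n$ counts can refute is
$$b_n\sim\frac{\log n}{\sqrt{\beta(1+\beta)}\,\operatorname{arsinh}\sqrt\beta}.$$

### 3.2 Estimating an exponential tail

Theorem 1 leaves two questions. Can the tail probability itself be estimated, and not only its logarithm? And can one go deeper if the tail is known to be exponential? We answer both under a second-order condition.

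For $\beta,M>0$ and $0<\rho<1$, let $\mathcal E(\beta,M,\rho)$ be the set of absolutely continuous mixing distributions with
$$|Q(1)-\beta|\le M,\qquad|h(x)-\beta|\le Mx^{-\rho}\quad(x\ge1).$$
Every Gamma, inverse Gaussian and generalized inverse Gaussian distribution belongs to such a class. For a depth $\kappa'>0$, the error of an estimated survival function $S$ is
$$\Lambda_n(S,F)=\sup\big\{|\log(S(x)/\overline F(x))|:\ x\ge2,\ \overline F(x)\ge n^{-\kappa'}\big\}.$$

We define an estimator $\widetilde F_n$ that uses none of $\beta,M,\rho,\kappa'$. The classes $\mathcal E_i=\bigcup_{\beta>0}\mathcal E(\beta,i,1/i)$, $i\ge2$, are increasing. Fix a countable $\Delta$-dense list in each. Take the smallest $i$ whose list contains a distribution satisfying the inequality that defines $\mathcal C_n$, with $2r_n$ in place of $r_n$. Let $\widetilde F_n$ be the first such distribution in that list, or a fixed distribution if no such $i$ exists.

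**Theorem 3.** *Let $\mathcal E=\mathcal E(\beta,M,\rho)$ and $L=1/(1+\beta)$.*

*(i) If $\kappa'<\kappa(L)$, there is $C$ such that the NPMLE and all members of $\mathcal C_n$ have error at most $C$, with probability tending to one uniformly over $F\in\mathcal E$.*

*(ii) If $\kappa'<\kappa(L)$, the error of $\widetilde F_n$ tends to zero in probability, uniformly over $F\in\mathcal E$.*

*(iii) If $\kappa'>\kappa(L)$, then for every $C$ and all estimators $\widehat S_n$, which may depend on $\beta,M,\rho$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal E}P_F\{\Lambda_n(\widehat S_n,F)>C\}\ge\tfrac12 .$$

*Proof.* (A) *Reduction for (i) and (ii).* Take any sequences $F_n\in\mathcal E$, $G_n$ and $x_n\ge2$ with
$$\Delta(F_n,G_n)\le n^{-1/2+o(1)},\qquad\overline F_n(x_n)\ge n^{-\kappa'}.$$
By Proposition 1, part (i) follows if the limit points of $\overline G_n(x_n)/\overline F_n(x_n)$ lie in a fixed compact subset of $(0,\infty)$.

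Choose $i_0$ with $\mathcal E\subset\mathcal E_{i_0}$. With probability at least $1-2/n$, we have $\widetilde F_n\in\mathcal E_{i_0}$ and $\Delta(F,\widetilde F_n)\le3r_n$. So part (ii) follows if the same ratio tends to $1$ whenever $G_n\in\mathcal E_{i_0}$.

We may pass to subsequences. Suppose first that $x_n$ is bounded. By tightness, we may assume that $F_n$ converges weakly. The limit has a positive, continuous survival function on $(1,\infty)$. The pmfs $p_{G_n}$ and $p_{F_n}$ have the same limit, and hence so do the Laplace transforms of $G_n$ and $F_n$ on $[0,1]$. Thus $G_n$ has the same weak limit as $F_n$, and the ratio tends to $1$.

From now on $x=x_n\to\infty$, and we drop the index $n$. Since $\beta x\sim Q(x)\le\kappa'\log n$, we have $\limsup\sigma\theta x/\log n<1$.

(B) *A local comparison.* For $u\ge-x$, put
$$\Phi(u)=S_x(x+u)e^{-\sigma u},\qquad\phi_G(u)=e^{\beta u}\,\overline G(x+u)/\overline F(x),$$
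and extend both by zero. By (12) and $P'(1)=A$, we have $0\le\Phi\le e^A$ and $\Phi\to1$ locally uniformly. The definition of $\mathcal E$ gives $\phi_F(u)\le Ce^{C|u|^{1-\rho}}$ and $\phi_F\to1$ locally uniformly.

Choose $\varepsilon$ in Lemma 5 and $\eta$ in Lemma 3(A) small, in terms of $\kappa'$ and $\beta$ only. For $K=\deg S_x$ we then have $v\le n^{-c}$. Applying Lemma 3(A) to $e^{\sigma x-A}S_x$ gives
$$\sup_{|\omega|\le\omega_0}\Big|\int e^{i\omega u}\Phi(u)\{\phi_F(u)-\phi_G(u)\}\,du\Big|\le C\,\frac{e^{-\beta x}}{\overline F(x)}\,n^{-c}\to0, \tag{17}$$
because $e^{-\beta x}/\overline F(x)=e^{o(x)}=n^{o(1)}$.

Following Ingham (1934), let
$$\psi(u)=\prod_{k\ge1}\Big(\frac{\sin a_ku}{a_ku}\Big)^2,\qquad a_k=c\,k^{-1/(1-\rho/2)},$$
with $c$ so small that $2\sum a_k\le\min(\omega_0,1)$. This is the characteristic function of a law on $[-\omega_0,\omega_0]$, and it is positive on $[-1,1]$. Each factor with $a_k|u|\ge2$ is at most $1/4$, so $0\le\psi(u)\le Ce^{-c|u|^{1-\rho/2}}$.

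For $0<W\le\infty$, the function $\psi_W(u)=(1-u^2/W^2)\psi(u)$ is therefore the Fourier transform of a smooth function supported on $[-\omega_0,\omega_0]$. Integrating (17) against that function, and using dominated convergence for $\phi_F$, we obtain
$$\int\psi_W\,\Phi\,\phi_G\,du\to\int\psi_W\,du . \tag{18}$$

(C) *Proof of (i) and (ii).* Put $r=\overline G(x)/\overline F(x)$. On $[-1,0]$ we have $\phi_G\ge e^{-\beta}r$. Hence (18) with $W=\infty$ bounds $\limsup r$ by a constant.

Now fix a finite $W$ with $\int\psi_W>0$. Since $\psi_W\le0$ outside $[-W,W]$, relation (18) gives $\overline G(x-W)\ge c\overline F(x)$ eventually. Applying this with $x+W$ in place of $x$ bounds $\liminf r$ below by a positive constant. Neither constant depends on the sequences, which proves (i).

If $G\in\mathcal E(\beta_n,i_0,1/i_0)$, these bounds force $\beta_n\to\beta$. Hence $\phi_G/r\to1$ locally uniformly. By (18), every limit point $r_*$ of $r$ satisfies
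$$r_*\int_{-W}^W\psi\le\int\psi,\qquad r_*\int_{-W}^W\psi_W\ge\int\psi_W$$
for all finite $W$. Letting $W\to\infty$ gives $r_*=1$, which proves (ii).

(D) *Proof of (iii).* Let $\overline F(\lambda)=e^{-\beta\lambda}$. We construct an indistinguishable perturbation of $F$ inside $\mathcal E$. Fix a small $\varepsilon>0$ and put
$$K=\Big\lceil\frac{(1+\varepsilon)\log n}{2\theta}\Big\rceil,\qquad K'=\lceil\varepsilon K\rceil,\qquad y_K=\frac{2K+K'}\sigma .$$
Let $\chi$ be the real function on $[0,\infty)$, a polynomial times $e^{-\sigma\lambda}$, with Laplace transform
$$\hat\chi(w)=\Big(\frac{\sigma-w}{\sigma+w}\Big)^K\Big(\frac\sigma{\sigma+w}\Big)^{K'}.$$
Then $\int\chi=1$, and $|\hat\chi|\le1$ on $\Re w\ge0$.

We first show that $\chi$ concentrates near $y_K$. Take $w=\sigma(t+iy)$ with $t=\pm K^{-1/2}$, and let $\ell=\log(1+y^2/(1+t)^2)$. The inequality $\log(1+au)\le\max(1,a)\log(1+u)$, for $a,u\ge0$, gives for large $K$
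$$\log|\hat\chi(w)|\le K\log(1-t)-(K+K')\log(1+t)-\Big(\frac{K'}2-C\sqrt K\Big)\ell\le-\sigma ty_K+C-\frac{K'\ell}4 .$$
We have $\int e^{-K'\ell/4}\,dy\le CK^{-1/2}$. Laplace inversion along these two lines therefore yields
$$|\chi(\lambda)|\le CK^{-1/2}\exp\big(-\sigma|\lambda-y_K|/\sqrt K\big). \tag{19}$$

Let $U$ be the distribution function of the uniform law on $[0,\varepsilon K]$, and let $g(\lambda)=\int\chi(y)U(\lambda-y)\,dy$. Then $g(0)=0$, and (19) implies
$$|g(\lambda)-U(\lambda-y_K)|\le CK^{-1/2},\qquad|g'(\lambda)|\le C/(K+\lambda).$$
With $\gamma=(1-\rho)/2<1/2$, define
$$\overline G(\lambda)=e^{-\beta\lambda}\{1+K^\gamma g(\lambda)\}.$$
For large $K$, the factor in braces is at least $1/2$. The hazard rate of $G$ then differs from $\beta$ by at most
$$\frac{CK^\gamma}{K+\lambda}\le C\min\{K^{\gamma-1},\,K^{-\gamma}\lambda^{-\rho}\}.$$
So $G$ is a probability distribution in $\mathcal E$ for large $n$.

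The generating function of $p_G-p_F$ is
$$D(z)=(z-1)K^\gamma\,\hat\chi(w)\,\hat U(w),\qquad w=1+\beta-z,$$
where the Laplace transform of the function $U$ satisfies $|\hat U(w)|\le1/|w|$ on $\Re w>0$. Thus $|D|\le C_\delta K^\gamma$ on $\Re z<1+\beta-\delta$. Since $\sigma-w=z-z_-$, the function $D$ vanishes to order $K$ at $z_-$. Lemma 1, with $\eta$ small, gives
$$nH^2(F,G)\le CnK^{2\gamma}e^{-2K(\theta-\eta)}\to0 .$$

Finally, let $x_n=\kappa'\log n/\beta$. We have $y_K+\varepsilon K=(1+O(\varepsilon))\log n/(\sigma\theta)$. For small $\varepsilon$ this is less than $x_n$, because $\kappa'>\beta/(\sigma\theta)$. Therefore $\overline F(x_n)=n^{-\kappa'}$ and $\overline G(x_n)\sim K^\gamma n^{-\kappa'}$.

For large $n$, the events $\{\Lambda_n(\widehat S_n,F)\le C\}$ and $\{\Lambda_n(\widehat S_n,G)\le C\}$ are disjoint. The total variation distance between the two laws of the sample tends to zero, and (iii) follows. ∎

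Knowing that the tail is exponential, and even knowing its rate, therefore does not increase the depth. Up to that depth, the distribution-free band obtained from $\mathcal C_n$ is already accurate to a constant factor.

## 4 Conclusion and perspectives

Anderson's three cases describe the maxima of a Poisson mixture. They also describe what its counts reveal about the intensity. On the polynomial scale, none of the mixing tail is lost when $L=1$, a fraction $1-\kappa(L)$ of its depth is lost when $0<L<1$, and all of it is lost when $L=0$. A fitted parametric model still assigns probabilities beyond the visible depth, but these rest on the model and cannot be verified from the counts.

Two questions remain open. First, our boundaries are sharp to first order only. When $L=1$, a factor $n^{o(1)}$ may still be lost, and it would be interesting to know whether Perline's scale $h(x)\asymp x^{-1/2}$ marks the point where this loss begins. Second, a common exposure $t$ replaces $\beta$ by $\beta/t$, so the depth exponent becomes $\kappa(t/(t+\beta))$. Unequal exposures, as in Poisson regression, call for a different tilt for each observation and are not covered by our results.
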